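# Tracking a Monopoly Price in Real Time: Order-Preserving Updates Stop at $\sqrt T$, While $T^{1/3}$ Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who updates a reserve price billions of times a day can remember little more than the price itself. Croissant, Abeille and Calauzènes (2020) proposed to meet this constraint by gradient ascent on a smoothed revenue. We study how far this approach can go against a bidder whose distribution passes through $\tau$ phases in $T$ rounds. We prove that, for $\tau\ge2$, every time-homogeneous update that is non-decreasing in the current price has dynamic regret $\Omega(\sqrt{\tau T}/\ln(eT/\tau))$, whatever its precision and its dependence on the bid. This covers gradient ascent on any surrogate with a stable step size. We then construct a constant-time, constant-memory update without this property whose regret is $O(\tau^{2/3}T^{1/3})$, even when bids under the reserve are hidden. No algorithm has a better rate, even with all bids and unlimited memory. Our seller has $(T/\tau)^{2/3}$ states up to logarithmic factors, which is also optimal.

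## Introduction

In a lazy second-price auction, the best reserve for a bidder is the monopoly price of his bid distribution. In display advertising this price has to be learned from a very fast stream of bids, and learned again whenever the bidder changes.

**Real-time pricing.** Croissant et al. (2020) call an algorithm *real-time* if it uses constant memory and constant time per bid. Their algorithm Conv-OGA stores only the current reserve and moves it along the gradient of a smoothed revenue. They state an $O(\sqrt T)$ bound on its dynamic regret, and conjecture that real-time algorithms cannot in general attain optimal rates. They also ask what is possible when bids under the reserve are hidden, for both stationary and non-stationary bidders.

**Order-preserving updates.** Run two copies of a stable gradient method on the same bids. The copy that starts with the higher reserve never falls below the other. We show that this property alone forces regret of order $\sqrt T$, up to a logarithm. Once it is dropped, a seller who remembers only her current reserve can attain the minimax rate $T^{1/3}$.

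**Structure of the paper.** Sec. 1 gives the model, and Sec. 2 discusses earlier work and our results. Sec. 3 presents the lower bound for order-preserving updates. Sec. 4 constructs the optimal algorithm, and Sec. 5 gives matching lower bounds on regret and memory. Complete proofs are in the appendices.

## 1 Setting

In round $t\le T$ the seller posts $r_t\in[0,1]$, and the bidder independently draws $b_t\in[0,1]$ from a cdf $F_t$. The monopoly revenue of $F$ is $\Pi^F(r)=r(1-F(r))$, and its maximiser is $r^*$. The dynamic regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\Pi^{F_t}(r_t^*)-\Pi^{F_t}(r_t)\big).$$
The sequence $(F_t)$ is fixed in advance and changes at most $\tau-1$ times.

**Bidders.** We use the assumptions of Croissant et al., with uniform constants. The class $\mathcal F$ consists of the distributions that satisfy the following.

- **(A1)** $F\in C^2([0,1])$ has a density $f>0$ on $(0,1)$, and $|(\Pi^F)''|\le L$.
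- **(A2)** The hazard rate $\lambda=f/(1-F)$ satisfies $\lambda'\ge\mu>0$.
- **(A3)** A known compact interval $\mathcal C$ contains $r^*$, and $\Pi^F\ge\underline\Pi>0$ on $\mathcal C$.

Our upper bounds hold for every such class. Our lower bounds use the class $\mathcal F_0$ with $L=4$, $\mu=1/2$, $\mathcal C=[1/4,3/4]$ and $\underline\Pi=1/8$. The letters $c,C$ denote positive constants that depend only on the class and may change from line to line.

**Feedback.** Under *full* feedback the seller sees $b_t$. Under *censored* feedback she sees $b_t$ only if $b_t\ge r_t$.

**Sellers.** Let $\omega_t$ be i.i.d. random seeds. We consider three kinds of seller.

- An *$S$-state seller* starts from a fixed state $s_1$ in a set of size $S$, posts $r_t=\rho(s_t)$, and updates $s_{t+1}=\varphi(s_t,b_t,\omega_t)$.
- A *price recursion* starts from a fixed $r_1\in[0,1]$ and updates $r_{t+1}=\varphi(r_t,b_t,\omega_t)$, with unlimited precision.
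- A price recursion is *order-preserving* if $\varphi(\cdot,b,\omega)$ is non-decreasing for all $b$ and $\omega$.

The measurable map $\varphi$ may depend on $T$, $\tau$ and the class. As in Conv-OGA, it does not depend on $t$, so a clock counts as memory.

## 2 Related work, challenges and contributions

### 2.1 Related Work

With unlimited memory, learning the monopoly price to loss $\varepsilon$ under a monotone hazard rate takes $\tilde\Theta(\varepsilon^{-3/2})$ samples (Huang et al., 2015). Dai et al. (2026) obtain the corresponding stationary regret $\tilde\Theta(T^{1/3})$, with full feedback or two-option menus. Under censoring, Cesa-Bianchi et al. (2015) obtain $\tilde O(\sqrt T)$ for stationary bidders, and Zhao and Chen (2020) obtain $\tilde O(\sqrt{\tau T})$ for switching ones. These works assume less about $F$ than we do, and they do not constrain memory. For the related stationary problem of estimating a mode, recursive methods attain optimal rates (Tsybakov, 1990).

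The trade-off between noise and lag is classical for constant-gain stochastic approximation (Benveniste et al., 1990). Linear forecasters are also known to be suboptimal for non-stationary sequences (Baby and Wang, 2019). Our lower bound assumes neither linearity nor small steps.

Inference with finitely many states was studied by Hellman and Cover (1970); see Berg et al. (2023) for a survey. The closest precursor of our lower bounds is due to Leighton and Rivest (1986), who show that an $S$-state machine estimates a probability with mean squared error $\Omega(1/S)$. A free clock removes this obstruction (Wu et al., 2026).

We also borrow four tools: the duality of Siegmund (1976) for monotone chains, repeated sequential tests (Page, 1954), randomised rounding of counters (in the spirit of Morris, 1978), and a low-variance estimate of revenue differences that is also central to Dai et al. (2026).

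### 2.2 Challenges

**Unlimited precision.** One real number can encode a long history, so counting states says nothing about a price recursion. We need a substitute for the number of states that also controls the recovery time after a switch.

**Changes of unknown size.** Locating $r^*$ to within $h$ takes about $h^{-3}$ bids and costs regret $h^{-1}$. To pay no more than this for a switch, the seller must notice a displacement $\Delta$ within $h^{-1}\Delta^{-2}$ rounds, for every $\Delta\ge h$. Keeping one detector per scale would take more than constant memory.

### 2.3 Contributions

**A barrier for first-order methods.** Thm. 1, our main result, shows that order-preserving recursions cannot beat $\sqrt{\tau T}$ by more than a logarithm. It holds even on a known one-parameter family with strongly concave revenue, so better surrogates cannot remove it.

**An optimal real-time seller.** Thm. 2 attains regret $O(\tau^{2/3}T^{1/3})$ under censored feedback. Thm. 3, which adapts known techniques, shows that this rate is minimax and that the number of states is nearly minimal.

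| Sellers | Feedback | Lower bound | Upper bound |
|---|---|---|---|
| Order-preserving ($\tau\ge2$) | full | $\sqrt{\tau T}/\ln(eT/\tau)$ | $\tau^{2/5}T^{3/5}$; $\sqrt{\tau T}$ on family (1) |
| Real-time or unrestricted | full or censored | $\tau^{2/3}T^{1/3}$ | $\tau^{2/3}T^{1/3}$ |
| $S$ states | full or censored | $\tau^{2/3}T^{1/3}+T/S$ | $\tau^{2/3}T^{1/3}+T\ln^4(eS)/S$ |

*Table 1. Worst-case dynamic regret, up to constants.*

## 3 A Barrier for Order-Preserving Updates

### 3.1 Scope and Statement

For any surrogate $\tilde p(r,b)$, the gradient step $r\mapsto\mathrm{proj}_{\mathcal C}(r+\gamma\,\partial_r\tilde p(r,b))$ is order-preserving under the usual stability condition $\gamma|\partial_r^2\tilde p|\le1$. Proximal steps, with the largest maximiser selected, are order-preserving for every step size. The property also survives rounding and increasing changes of variable.

Our hard instances are
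$$f_\theta(b)=1+\theta(2b-1),\qquad \theta\in[0,1/2].\tag{1}$$
They belong to $\mathcal F_0$, and their monopoly price $r^*(\theta)$ increases with $\theta$ (App. A).

**Theorem 1.** *Let $2\le\tau\le T$. For every order-preserving price recursion, there is a sequence from (1) with at most $\tau$ phases on which*
$$R(T)\ \ge\ c\,\frac{\sqrt{\tau T}}{\ln(eT/\tau)}.$$

### 3.2 The Crossing Weight

By App. B.1, it suffices to treat recursions on a finite set of prices $\rho_1<\dots<\rho_S$, with a bound independent of $S$. Identify the prices with states $1,\dots,S$. Let $\Phi=\varphi(\cdot,b,\omega)$ be the random update, and let $\mathbb P_\theta$ be its law when $b\sim f_\theta$.

The *cut* $y\in\{0,\dots,S\}$ separates the states $s\le y$ from the others. Put $p_-=r^*(1/16)$, $p_+=r^*(7/16)$ and $y_\pm=\#\{s:\rho_s\le p_\pm\}$. We may assume $1\le y_-\le y_+<S$, since otherwise the regret is linear under $f_0$ or $f_{1/2}$.

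Give an interval of cuts $[\alpha,\alpha']\subseteq[y_-,y_+]$ the two weights
$$a^\uparrow=\frac1{\mathbb P_0(\Phi(\alpha)>\alpha')},\qquad a^\downarrow=\frac1{\mathbb P_0(\Phi(\alpha'+1)\le\alpha)}.$$
These are the inverse probabilities of jumping over the whole interval in one step. Let $\Lambda^\uparrow$ be the least total $a^\uparrow$-weight of a partition of $[y_-,y_+]$ into intervals, and define $\Lambda^\downarrow$ in the same way. The *crossing weight* $\Lambda=\Lambda^\uparrow+\Lambda^\downarrow\in[2,\infty]$ is our substitute for the number of states.

**Lemma 1 (large weight forces slow recovery).** *Let $\tau\ge2$, and let $1\le N\le\lfloor T/\tau\rfloor$ be an integer. If $\max(\Lambda^\uparrow,\Lambda^\downarrow)\ge8N\ln(11N)$, then $R(T)\ge c\tau N$ on some sequence from (1) with at most $\tau$ phases.*

**Lemma 2 (small weight forces poor accuracy).** *If $\Lambda<\infty$ and $T\ge6$, then $R(T)\ge cT/(\Lambda\ln(e\Lambda))$ on some constant sequence from (1).*

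The idea of Lemma 2 is as follows. An order-preserving update induces a dual Markov chain on cuts. If the reserve is accurate to within $\delta$, this chain acts as a sequential test between $\theta$ and $\theta+\delta$ inside each of about $1/\delta$ windows. The martingale associated with such a test must have expected total variation of order $1/\delta$ or more. A local-time argument bounds that variation by the weight of the window, up to a logarithm. Summing over windows gives $\Lambda\ln(e\Lambda)\ge c\delta^{-2}$. The full proofs are in App. B.2 and B.3.

*Proof of Thm. 1.* The first round alone costs a constant under $f_0$ or $f_{1/2}$, so assume $T\ge6$. Let $n=\lfloor T/\tau\rfloor$ and $N=\lceil\sqrt n/\ln(en)\rceil\le n$. If Lemma 1 applies, then $R(T)\ge c\tau\sqrt n/\ln(en)$. Otherwise $\Lambda\le16N\ln(11N)\le C\sqrt n$, and Lemma 2 gives $R(T)\ge cT/(\sqrt n\ln(en))$. Both bounds have the claimed order. ∎

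### 3.3 Consequences for Conv-OGA

Let $k_\sigma$ be the centred Gaussian density with standard deviation $\sigma$. Conv-OGA with this kernel updates $r\mapsto\mathrm{proj}_{\mathcal C}(r+\gamma g_\sigma(r,b))$, where
$$g_\sigma(r,b)=\int_0^b k_\sigma(r-v)\,dv-b\,k_\sigma(r-b).$$
For $\sigma\le1$ we have $|\partial_rg_\sigma|\le\|k_\sigma\|_\infty+\|k_\sigma'\|_\infty\le\sigma^{-2}$. Hence Thm. 1 applies whenever $\gamma\le\sigma^2\le1$.

**Proposition 1.** *(i) On the family (1), some order-preserving recursion has regret $O(\sqrt{\tau T})$, so Thm. 1 is tight there up to the logarithm. (ii) On $\mathcal F$, Conv-OGA with $\sigma=(\tau/T)^{1/5}$ and $\gamma=\sigma^3$ has regret $O(\tau^{2/5}T^{3/5})$.*

The tuning $\gamma=\sigma=T^{-1/2}$ lies outside the stable range. It meets the hypotheses of Cor. 2 of Croissant et al., which states regret $O(\sqrt T)$. That statement does not hold.

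**Proposition 2.** *With uniform bids, $\mathcal C=[1/4,3/4]$ and $\gamma=\sigma=T^{-1/2}$, Conv-OGA has regret $\Omega(T)$.*

The discrepancy comes from their Thm. 3. The recursion in its proof has a fixed point of order $C(\gamma,k)/\gamma$, and the factor $1/\gamma$ is missing from the stated bound.

## 4 Tracking at the Optimal Rate

Our seller holds a price $x$ and runs one sequential test at a time. A test of level $k$ and direction $\nu=\pm1$ asks whether $r^*$ lies well beyond $x+\nu w_k$, where $w_k$ is the scale of the level. A coarse test may interrupt a finer one. The counter of the interrupted test is then rounded at random, which frees the memory that the new test needs.

**Parameters.** Set
$$\kappa=\mu\underline\Pi/2,\qquad V=11+2L,\qquad B=2L+2V,\qquad A=1+(B+2V)/\kappa.$$
Let $\bar w$ be the largest power of two not exceeding $\min(1/B,\underline\Pi/(2L))$. Given an integer $M\ge0$, let $h=2^{-M}\bar w$ and $\mathcal X=(\min\mathcal C+h\mathbb Z)\cap\mathcal C$. For $0\le m\le M$, put
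$$w_m=2^mh,\qquad q_m=(m+1)^2\,4^m h^3.$$
Then $\sum_mq_m\le3\bar w^3\le1/2$. For $m>5k/4$, let $d_{k,m}$ be the largest power of two not exceeding $2^{5k/4-m}/(m+1)^2$.

**Signals.** At price $x$ and scale $w$, the seller draws $\zeta\in\{-1,0,1\}$ as follows. If $b\ge x+w$, then $\zeta=1$ with probability $w$. If $x\le b<x+w$, then $\zeta=-1$ with probability $x$. Otherwise $\zeta=0$. This uses only censored feedback, and
$$\mathbb E\zeta=\Pi^F(x+w)-\Pi^F(x).\tag2$$
She also draws an independent $\eta$, equal to $1$ with probability $w$, to $-1$ with probability $w+Bw^2$, and to $0$ otherwise.

> **Algorithm 1 (Nested-Tests).** The state is a price $x\in\mathcal X$ and a stack of tests $(k,\nu,z)$, initially empty. In each round:
>
> 1. Post $x$. Draw level $m$ with probability $q_m$, or no level with the remaining probability.
> 2. Suppose a level $m$ was drawn, and either the stack is empty or its top $(k,\nu,z)$ satisfies $m>5k/4$. Round the top counter $z$, if any, without bias to a neighbouring multiple of $d_{k,m}$. Then *launch* a test by pushing $(m,\nu',0)$, where $\nu'$ is a uniform sign.
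> 3. If no test was launched and the stack has a top $(k,\nu,z)$, draw $\zeta$ and $\eta$ at scale $w_k$, and set $z\leftarrow z+w_k(\nu\zeta+\eta)$.
>    - If $z\le-1$, pop the test.
>    - If $z\ge3(k+1)$, raise an *alarm*: set $x\leftarrow\mathrm{proj}_{\mathcal X}(x+\nu w_k)$ and empty the stack.

**Theorem 2.** *Under censored feedback, on every sequence from $\mathcal F$ with at most $\tau$ phases, Nested-Tests satisfies*
$$R(T)\le C\,(Th^2+\tau/h).$$
*It has at most $Ch^{-2}\ln^4(1/h)$ states. It can be run with $O(1)$ words of $O(\ln(1/h))$ bits and $O(1)$ word operations per round. A price recursion attains the same regret bound.*

*Proof sketch.* When $|x-r^*|$ is of order $w_\ell$, a useful alarm arrives within $O(1/q_\ell)$ rounds on average. The wait costs order $w_\ell^2/q_\ell=h^{-1}(\ell+1)^{-2}$, which sums to $O(1/h)$ over the scales. False alarms occur at rate $O(h^3)$, and each costs as much as a switch. The grids $d_{k,m}$ are fine enough that rounding adds no more variance than sampling does. The full proof is in App. C. ∎

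## 5 Optimality in Regret and Memory

**Theorem 3.** *Let $1\le\tau\le T$, and consider full feedback on $\mathcal F_0$.*

*(i) Every algorithm has worst-case regret at least $c\,\tau^{2/3}T^{1/3}$.*

*(ii) Every $S$-state seller has regret at least $cT/S$ on some constant sequence.*

*Proof.* See App. D. ∎

Taking $h$ within a factor two of $\bar w(\tau/T)^{1/3}$ in Thm. 2 gives the following.

**Corollary 1.** *On $\mathcal F_0$, the minimax dynamic regret is $\Theta(\tau^{2/3}T^{1/3})$ under both kinds of feedback, and a real-time seller attains it. As $T/\tau\to\infty$, a finite-state seller attaining this rate needs, and can make do with,*
$$\log_2S=\tfrac23\log_2(T/\tau)+O(\log\log(T/\tau))\ \text{ bits}.$$

For a smaller budget $S$, the smallest $h$ that fits gives the last row of Table 1.

## 6 Discussion

Under (A1)–(A3), neither real-time computation nor censoring changes the minimax regret. For $\tau=1$, the best average loss that can be guaranteed uniformly over the class is of order $T^{-2/3}$, and Nested-Tests attains it. In this minimax sense, the conjecture of Croissant et al. fails on their class, and their two questions on partial observation have positive answers. Stable constant-step gradient methods, however, remain polynomially suboptimal as soon as one switch is allowed.

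**The exact exponent.** On the whole of $\mathcal F_0$, the best exponent of $T$ for order-preserving recursions lies between $1/2$ and $3/5$. We do not know its value, nor whether Thm. 1 survives access to a free clock.

**Tuning.** Nested-Tests needs the order of $T/\tau$ and the constants of the class. The constants in its analysis are very large, and we have not tried to optimise them.

## A General Facts on the Family (1)

For (1) we have $1-F_\theta(b)=(1-b)(1+\theta b)$. Hence
$$\lambda'(b)=\frac1{(1-b)^{2}}+\frac{\theta^2}{(1+\theta b)^{2}}\ge1,\qquad \Pi_\theta''(r)=-2+\theta(2-6r)\in[-4,-1].$$
Also $\Pi_\theta\ge3/16$ on $[1/4,3/4]$, and $\Pi_\theta'(1/2)\ge0>\Pi_\theta'(0.55)$. So $F_\theta\in\mathcal F_0$ and $r^*(\theta)\in[0.5,0.55]$. Implicit differentiation and strong concavity give
$$\frac{dr^*}{d\theta}=\frac{r^*(2-3r^*)}{2+\theta(6r^*-2)}\in\Big[\frac1{16},\frac18\Big],\qquad \Pi_\theta(r^*)-\Pi_\theta(r)\ge\frac{(r-r^*)^2}2.\tag3$$
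Let $c_0=256^{-2}/2$. By (3), every price above $p_-$ loses at least $c_0$ under $f_0$, and every price at most $p_+$ loses at least $c_0$ under $f_{1/2}$. We will also use $1/2\le f_\theta\le3/2$.

For a finite-state seller facing the constant sequence $f_\theta$, put $\beta=1-e^{-3/T}\le3/T$ and
$$\pi_\theta=\sum_{t\ge1}\beta(1-\beta)^{t-1}\,\mathrm{Law}(s_t).$$
This is the stationary law of the *restarted chain*, which jumps to $s_1$ with probability $\beta$ and otherwise performs the seller's update.

**Lemma 3.** *Suppose that $R(T)\le\varepsilon T$ on every constant sequence from (1), and that $0<\delta:=400\sqrt\varepsilon\le1/8$. Let*
$$J=\lfloor1/(4\delta)\rfloor\ge1/(8\delta),\qquad \theta_j=1/8+j\delta,\qquad p_j=r^*(\theta_j-\delta/2).$$
*Then $p_-\le p_0<\dots<p_{J+1}\le p_+$, and*
$$\pi_{\theta_j}\big(p_j<\rho(s)\le p_{j+1}\big)\ge0.9\qquad(0\le j\le J).$$

*Proof.* The first claim holds because $\theta_j-\delta/2\in[1/16,7/16]$ for $0\le j\le J+1$. By (3), a price outside $(p_j,p_{j+1}]$ is at distance at least $\delta/32=12.5\sqrt\varepsilon$ from $r^*(\theta_j)$. The expected number of rounds $t\le T$ with such a price is therefore at most $2T/12.5^2$. So the $\pi_{\theta_j}$-mass of these prices is at most $6/12.5^2+(1-\beta)^T<0.1$. ∎

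## B Proofs of Sec. 3

### B.1 Reduction to Finitely Many Prices

Run an order-preserving recursion on uniform bids, and write $\Phi_t=\varphi(\cdot,b_t,\omega_t)$. Let $\mathcal A$ be the countable set of atoms of the laws of $r_1,\dots,r_T$. Choose increasing finite sets $X_n\supseteq\{0,r_1\}$ whose union is dense in $[0,1]$ and contains $\mathcal A$. Rounding down to $X_n$ after each update gives an order-preserving recursion $(r_t^n)$ on $X_n$.

We claim that almost surely $r_t^n\to r_t$, with equality for large $n$ if $r_t\in\mathcal A$. This is clear for $t=1$. Assume it holds for $t$.

- If $r_t\in\mathcal A$, then $\Phi_t(r_t^n)=r_{t+1}$ for large $n$.
- Suppose $r_t\notin\mathcal A$. The discontinuities of $\Phi_t$ and the endpoints of the intervals $\Phi_t^{-1}(\{a\})$, $a\in\mathcal A$, form a countable set that is independent of $r_t$. So $r_t$ almost surely avoids this set. Hence $\Phi_t(r_t^n)\to r_{t+1}$, with equality for large $n$ if $r_{t+1}\in\mathcal A$.

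Rounding preserves both conclusions, which proves the claim.

Under any sequence from (1), the bids have joint density at most $(3/2)^T$, and the revenues are uniformly Lipschitz. So the regret of $(r_t^n)$ converges to that of $(r_t)$, uniformly over these sequences. A worst-case lower bound that is independent of $|X_n|$ therefore passes to the limit.

### B.2 Proof of Lemma 1

The two directions are symmetric, so suppose $\Lambda^\uparrow\ge8N\ln(11N)$.

**Crossing is slow.** Let $g(s)$ be the least $a^\uparrow$-weight of a partition of the cuts $[y_-,\min(s-1,y_+)]$. Thus $g=0$ on the states $s\le y_-$, and $g=\Lambda^\uparrow$ on the states $s>y_+$. Shortening the last interval of a partition cannot increase its weight, so $g$ is non-decreasing.

Fix $v>0$ and a state $s$ with $g(s)<\infty$. Let $s'$ be the first state with $g(s')\ge g(s)+v$, and let $\alpha=\max(s,y_-)$. Then $\alpha<s'\le y_++1$. Appending the interval $[\alpha,s'-1]$ to an optimal partition gives
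$$g(s')\le g(s)+1/\mathbb P_0(\Phi(\alpha)\ge s').$$
Since $\Phi(s)\le\Phi(\alpha)$, it follows that for every $\theta$,
$$\mathbb P_\theta\big(g(\Phi(s))-g(s)\ge v\big)\le\tfrac32\,\mathbb P_0(\Phi(\alpha)\ge s')\le2/v.$$
If $s'$ does not exist, the left side is zero.

Now start from a state $s\le y_-$ and take $N$ steps. With probability at least $3/4$, no increment of $g$ reaches $8N$. The positive part of an increment, truncated at $8N$, has conditional mean at most $2+2\ln(4N)<2\ln(11N)$. By Markov's inequality, the truncated parts sum to less than $8N\ln(11N)$ with probability at least $3/4$. So, with probability at least $1/2$, the state stays at most $y_+$ for all $N$ steps.

**The sequence.** Let $n=\lfloor T/\tau\rfloor$, and build $\lfloor\tau/2\rfloor$ consecutive blocks of $2n$ rounds. Start each block with $f_0$. If $\mathbb P(s_t\le y_-)\ge1/2$ for some $t$ among its first $n$ rounds, use $f_{1/2}$ from the first such $t$ to the end of the block. After the last block, keep the current distribution. This sequence is deterministic and has at most $\tau$ phases.

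A block with no such $t$ costs at least $c_0n/2$. In any other block, with probability at least $1/4$, the price is at most $p_+$ for $N$ rounds under $f_{1/2}$. Each block therefore costs at least $c_0N/4$. ∎

### B.3 Proof of Lemma 2

Let $\varepsilon T>0$ be the worst regret over constant sequences from (1). If $400\sqrt\varepsilon>1/8$, we are done. Otherwise we use the notation of Lemma 3, and we must show that
$$\Lambda\ln(e\Lambda)\ge c\delta^{-2}.\tag4$$
Put $y_j=\#\{s:\rho_s\le p_j\}$. By Lemma 3, $y_-\le y_0<\dots<y_{J+1}\le y_+$.

**Step 1: the dual chain.** Let $\Psi$ be the constant map $s_1$ with probability $\beta$, and $\Phi$ otherwise. Here $\beta\le1/2$ because $T\ge6$. Define $\Psi^*(y)=\#\{s:\Psi(s)\le y\}$. This map is non-decreasing in $y$. Because $\Psi$ preserves order,
$$\Psi(s)\le y\iff s\le\Psi^*(y).\tag5$$
Let $(Y_t)$ be the Markov chain on cuts driven by independent copies of $\Psi^*$. A restart sends it to $0$ or $S$.

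Let $H_\theta(y)=\pi_\theta(\{1,\dots,y\})$. Stationarity of $\pi_\theta$ and (5) give $H_\theta(y)=\mathbb E_\theta H_\theta(\Psi^*(y))$. So $H_\theta(Y_t)$ is a martingale under $\mathbb P_\theta$.

Fix partitions attaining $\Lambda^\uparrow$ and $\Lambda^\downarrow$. Call their intervals *up-cells* and *down-cells*, with weights $a^\uparrow$ and $a^\downarrow$ respectively. By (5) and $(1-\beta)f_\theta\ge1/4$,
$$\begin{aligned}\mathbb P_\theta(\Psi^*(y)<\alpha)&\ge1/(4a^\uparrow)&&\text{for $y$ in an up-cell }[\alpha,\alpha'],\\ \mathbb P_\theta(\Psi^*(y)>\alpha')&\ge1/(4a^\downarrow)&&\text{for $y$ in a down-cell }[\alpha,\alpha'].\end{aligned}\tag6$$

**Step 2: each window contains a test.** For $1\le j\le J$, define the *window* $W_j=\{y:y_{j-1}<y<y_{j+1}\}$, and fix $j$. The window contains neither $0$ nor $S$, so the chain leaves it in finite expected time.

Let $u_\theta(y)$ be the probability that the chain started at $y$ leaves $W_j$ at the top. Set $u_\theta=0$ below $W_j$ and $u_\theta=1$ above it. The function $u_\theta$ is non-decreasing. Indeed, clipping $\Psi^*$ to $[y_{j-1},y_{j+1}]$ and making both endpoints absorbing leaves a non-decreasing map.

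Apply optional stopping to $H_\theta(Y_t)$, started at $y_j$, together with Lemma 3.

- At $\theta=\theta_{j-1}$, we have $H_\theta(y_j)\ge0.9$ and $H_\theta(y_{j-1})\le0.1$. So $u_\theta(y_j)\ge0.8$.
- At $\theta=\theta_j$, we have $H_\theta(y_j)\le0.1$ and $H_\theta(y_{j+1})\ge0.9$. So $u_\theta(y_j)\le0.2$.

The function $u_\theta$ solves an invertible linear system whose coefficients are affine in $\theta$, so it is differentiable in $\theta$. Hence there is a $\theta$ with $|\partial_\theta u_\theta(y_j)|\ge1/(2\delta)$. Fix this $\theta$ and write $u=u_\theta$.

**Step 3: sensitivity requires variation.** For $y\in W_j$, let $G(y)$ be the expected number of visits to $y$ before exit, starting from $y_j$. The increment $D_y=u(\Psi^*(y))-u(y)$ has mean zero, so we may put
$$m(y)=\mathbb E_\theta(D_y)_+=\mathbb E_\theta(D_y)_-.$$
Let $Q_\theta$ be the transition matrix of $Y$. Differentiating $u_\theta=Q_\theta u_\theta$ on $W_j$ gives
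$$\partial_\theta u_\theta(y_j)=\sum_{y\in W_j}G(y)\,\big((\partial_\theta Q_\theta)u\big)(y).$$
The derivative $\partial_\theta f_\theta=2b-1$ has integral zero and is at most $2f_\theta$ in absolute value. Therefore $|((\partial_\theta Q_\theta)u)(y)|\le2\mathbb E_\theta|D_y|=4m(y)$, and
$$\sum_{y\in W_j}G(y)m(y)\ge\frac1{8\delta}.\tag7$$

**Step 4: a window inside one cell.** Suppose that some $W_j$ is contained in a cell. Then (6) gives $\sum_yG(y)\le4\Lambda$. The stopped martingale $u(Y_t)$ lies in $[0,1]$, so
$$\sum_yG(y)m(y)^2\le\sum_yG(y)\,\mathbb E_\theta D_y^2\le1.$$
Cauchy–Schwarz and (7) yield $2\sqrt\Lambda\ge1/(8\delta)$, which proves (4). From now on, assume that no cell contains a window.

**Step 5: a local-time bound.** Say that a value $v\in[0,1]$ *serves* $y\in W_j$ if $|u(y)-v|\le m(y)/2$. The stopped process $|u(Y_t)-v|$ is a submartingale in $[0,1]$. If $v\ge u(y)$ and $v$ serves $y$, its expected increment at $y$ is
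$$2\,\mathbb E_\theta\big(u(\Psi^*(y))-v\big)_+\ge2\big(m(y)-(v-u(y))\big)\ge m(y).$$
The case $v\le u(y)$ is symmetric. The expected increments are non-negative everywhere and sum to at most $1$, so
$$\sum_{y\text{ served by }v}G(y)m(y)\le1.\tag8$$

**Step 6: few values serve a window.** A *piece* is a non-empty intersection $[\alpha,\alpha']$ of $W_j$ with an up-cell and a down-cell. Let $a^\uparrow$ and $a^\downarrow$ be the weights of these cells, and put $q=1/(4a^\uparrow)$ and $q'=1/(4a^\downarrow)$. For $y$ in the piece, (6) and the monotonicity of $u$ give
$$m(y)\ge\max\big\{q\,(u(y)-u(\alpha)),\ q'(u(\alpha')-u(y))\big\}.$$
We claim that $C\min(a^\uparrow,a^\downarrow)\ln(e\Lambda)$ values serve the whole piece.

By symmetry, assume $q\ge q'$. Put $\ell=u(\alpha')-u(\alpha)$ and $z=u(y)-u(\alpha)\in[0,\ell]$. Then $m(y)\ge\max(qz,q'\ell/2)$. If $\ell=0$, one value suffices. Otherwise define
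$$v_0=0,\qquad v_{i+1}=v_i+\tfrac12\max(qv_i,\,q'\ell/2).$$
The value $u(\alpha)+v_i$ serves every $y$ with $z\in[v_i,v_{i+1})$. After $\lceil2/q\rceil$ steps we have $v_i\ge q'\ell/(2q)$, and every step multiplies $v_i$ by at least $1+q/2$. So $v_i$ exceeds $\ell$ after at most $Cq^{-1}\ln(2q/q')$ steps. Since $q/q'\le\Lambda$, the claim follows.

**Step 7: summing.** Each piece has the same right endpoint as the intersection of $W_j$ with one of its two cells. Charge the piece to that cell. Within one window, no cell is charged twice. By (7), (8) and Step 6,
$$\frac1{8\delta}\le C\ln(e\Lambda)\sum_{\text{cells meeting }W_j}\text{weight}.$$
The cells and their weights do not depend on $j$. A cell that met both $W_i$ and $W_{i'}$ with $i'\ge i+4$ would contain $W_{i+2}$. So each cell meets at most four windows. Summing over $j$ gives $J/(8\delta)\le4C\Lambda\ln(e\Lambda)$, and (4) follows from $J\ge1/(8\delta)$. ∎

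### B.4 Proof of Proposition 1

(i) Under $f_\theta$ we have $\mathbb E(6b-3)=\theta$. Post $r^*(\hat\theta_t)$, where
$$\hat\theta_{t+1}=\mathrm{proj}_{[0,1/2]}\big((1-\gamma)\hat\theta_t+\gamma(6b_t-3)\big).$$
This is an order-preserving price recursion, because $r^*$ is strictly increasing. Within a phase, $e_t=\mathbb E(\hat\theta_t-\theta)^2$ satisfies $e_{t+1}\le(1-\gamma)e_t+9\gamma^2$. The expected loss in round $t$ is at most $Ce_t$. Summing gives $R(T)\le C(\tau/\gamma+\gamma T)$. Take $\gamma=\sqrt{\tau/T}$.

(ii) Extend $\Pi=\Pi^F$ by zero outside $[0,1]$. Props. 2 and 3 of Croissant et al. give $\mathbb Eg_\sigma(r,b)=(\Pi'\star k_\sigma)(r)$ and
$$\mathbb Eg_\sigma(r,b)^2\le1+(1+\|\Pi'\|_\infty)\|k_\sigma\|_\infty\le C/\sigma.$$
The interval $\mathcal C$ is bounded away from $0$ and $1$. So $|\Pi'(y)-\Pi'(r)|\le C|y-r|$ for all $r\in\mathcal C$ and almost all real $y$, and the gradient has bias at most $C\sigma$. By (9) below, within a phase $e_t=\mathbb E(r_t-r^*)^2$ satisfies
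$$e_{t+1}\le(1-2\gamma\kappa)e_t+C\gamma\sigma\sqrt{e_t}+C\gamma^2/\sigma\le(1-\gamma\kappa)e_t+C\gamma\sigma^2,$$
where we used $\gamma=\sigma^3$. Summing gives $R(T)\le C(\tau\sigma^{-3}+T\sigma^2)$. ∎

### B.5 Proof of Proposition 2

Let $T$ be large and let $I=[0.48,0.52]$. If $r_t\in I$, then $b_t\in[r_t,r_t+\sigma]$ with probability $\sigma$. In that case $k_\sigma(r_t-b_t)\ge0.24/\sigma$, so
$$r_{t+1}\le0.52+\gamma-0.48\cdot0.24\le0.42.$$
Since $g_\sigma\le1$, the price then stays below $I$ for at least $n_0=\lfloor0.05/\gamma\rfloor$ rounds. These stretches are disjoint, and all but at most one end within the horizon.

Let $N$ be the expected number of rounds spent in $I$. Then $T-N\ge(\sigma N-1)n_0\ge0.04N-\sqrt T$, so $T-N=\Omega(T)$. Each round outside $I$ loses at least $0.02^2$. ∎

## C Proofs of Sec. 4

Fix $F\in\mathcal F$ and write $\Pi=\Pi^F$. Since $\Pi'(r^*)=0$, we have $|\Pi'|\le L$. Hence $\mathcal C+[0,\bar w]\subset(0,1)$, and $\Pi\ge\underline\Pi/2$ on this set. The function $\Pi'/\Pi=1/r-\lambda(r)$ vanishes at $r^*$ and has slope at most $-\mu$. Therefore
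$$\kappa|r-r^*|\le\mathrm{sign}(r^*-r)\,\Pi'(r)\le L|r-r^*|\qquad\text{on }\mathcal C+[0,\bar w].\tag9$$

We will prove that, from any state and under this fixed $F$,
$$\mathbb E\sum_{t=1}^n(x_t-r^*)^2\le C(nh^2+1/h).\tag{10}$$
A round loses at most $L(x_t-r^*)^2/2$. So applying (10) to each phase gives the regret bound of Thm. 2.

### C.1 A Single Test

A round *belongs* to the test that is on top of the stack when the round starts. It is *idle* if the stack is empty. The price $x$ is constant during the life of a test. Call a test $(k,\nu,z)$ *wrong* if $\nu(r^*-x)\le w_k$, and *due* if $\nu(r^*-x)\ge Aw_k$.

**Lemma 4.** *Consider a test of level $k$.*

*(a) If it is newly launched and wrong, it raises an alarm with probability at most $e^{-3(k+1)}$.*

*(b) If it is newly launched and due, it is popped with probability at most $1/e$.*

*(c) From any counter value, the expected number of further rounds that belong to it is at most $D_k=(3k+5)^2w_k^{-3}$.*

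*Proof.* Write $w=w_k$ and $\xi=\nu\zeta+\eta$. By (2), $\mathbb E\xi=\nu\int_x^{x+w}\Pi'-Bw^2$. By (9),
$$\begin{aligned}\mathbb E\xi&\le(2L-B)w^2=-2Vw^2&&\text{for a wrong test},\\ \mathbb E\xi&\ge(\kappa(A-1)-B)w^2=2Vw^2&&\text{for a due test}.\end{aligned}$$
We also have $\mathbb E\zeta^2=2w(1-F(x+w))-\mathbb E\zeta\le(2+L)w$ and $2w\le\mathrm{Var}\,\eta\le\mathbb E\eta^2\le3w$. So $2w\le\mathbb E\xi^2\le(10+2L)w$.

Let $\chi$ be the change of $z$ in a round that belongs to the test. With a probability that depends only on $k$ and is at least $1/2$, we have $\chi=w\xi$. Otherwise $\chi$ is a centred rounding error. In both cases $|\chi|\le1$. Rounding contributes to $\mathbb E\chi^2$ at most
$$\sum_{m>5k/4}q_md_{k,m}^2\le2^{5k/2}h^3\sum_{m\ge1}(m+1)^{-2}\le w^3.$$
Thus, conditionally on the past, $w^3\le\mathbb E\chi^2\le Vw^3$. Moreover $\mathbb E\chi\le-Vw^3$ for a wrong test, and $\mathbb E\chi\ge Vw^3$ for a due test.

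Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{z}$ is a supermartingale for a wrong test, and $e^{-z}$ is one for a due test. This proves (a) and (b).

For (c), note that $\mathbb E\chi$ is the same in every round that belongs to the test, and that $z\in[-1,3k+3]$ at the start of each such round. If $\mathbb E\chi\ge0$, then $(z+1)^2$ gains at least $w^3$ per round in expectation. Otherwise $(3k+3-z)^2$ does. Both quantities stay at most $(3k+5)^2$, so optional stopping gives (c). ∎

### C.2 Waiting for an Alarm

Call an alarm *false* if a wrong test raises it. Any other alarm of level $k$ moves $x$ by exactly $w_k$ towards $r^*$, without passing it.

Say that $x$ is in *zone* $\ell$ if $\ell$ is the largest level with $|x-r^*|\ge Aw_\ell$. In zone $\ell$ we have $|x-r^*|\le A'w_\ell$, where $A'=\max(2A,1/\bar w)$. Outside all zones, $|x-r^*|<Ah$.

**Lemma 5.** *Start from any state in zone $\ell$. Wait until $x$ leaves the zone, or a false alarm occurs, or an alarm of level at least $\ell$ occurs. The expected length of this wait is at most $C/q_\ell$.*

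*Proof.* Truncate the wait at an arbitrary finite time. Let $N_k$ be the expected number of its rounds that are idle or belong to tests of level at most $k$, with $N_{-1}$ counting the idle rounds. Put $k_0=\lceil4\ell/5\rceil$. Level $\ell$ can be launched exactly in the rounds counted by $N_{k_0-1}$.

A level-$\ell$ test launched towards $r^*$ during the wait is due. While it is on the stack, only higher levels can be launched, and any alarm ends the wait. So another such launch can occur only after this test is popped. By Lemma 4(b), the expected number of these launches is at most $1/(1-1/e)<2$. Hence
$$N_{k_0-1}\le4/q_\ell.$$

For every $k$, at most one test of level $k$ is present initially, and at most $q_kN_{k-1}$ are launched in expectation. By Lemma 4(c),
$$N_k\le(1+q_kD_k)N_{k-1}+D_k.$$
The numbers $q_kD_k=(k+1)^2(3k+5)^22^{-k}$ are summable, so $\prod_k(1+q_kD_k)\le C$. Iterating from $k_0$ gives
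$$N_M\le C\Big(4/q_\ell+\sum_{k\ge k_0}D_k\Big).$$
Finally, $q_\ell\sum_{k\ge k_0}D_k\le C(\ell+1)^4\,2^{2\ell-12\ell/5}\le C$. Letting the truncation time tend to infinity completes the proof. ∎

### C.3 Regret

Split time into *episodes* at the false alarms. Within an episode $|x-r^*|$ never increases, so each zone is visited in a single stretch.

The stretch in zone $\ell$ consists of at most $A'+1$ waits as in Lemma 5, because every wait but the last reduces $|x-r^*|$ by at least $w_\ell$. Hence, given its starting state, an episode accumulates inside the zones an expected squared error of at most
$$C\sum_{\ell=0}^M\frac{w_\ell^2}{q_\ell}=\frac Ch\sum_{\ell=0}^M\frac1{(\ell+1)^2}\le\frac{2C}h.$$

The tests present initially raise at most one alarm in total, since an alarm empties the stack. By Lemma 4(a), the expected number of false alarms in $n$ rounds is therefore at most
$$1+n\sum_mq_me^{-3(m+1)}\le1+nh^3.$$
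So at most $2+nh^3$ episodes begin in these rounds, in expectation. Rounds outside the zones contribute at most $nA^2h^2$. This proves (10).

### C.4 Memory and Update Time

**States.** A level-$k$ counter is always a multiple of $w_k$ in $[-1,3k+3]$. While it is interrupted by level $m$, it is also a multiple of $d_{k,m}$. Let $Z_k$ count the possible stacks whose bottom test has level $k$. Then
$$Z_k\le10(k+1)\Big(\frac1{w_k}+\sum_{m>5k/4}\frac{Z_m}{d_{k,m}}\Big).$$
Put $U_k=\sum_{m\ge k}(m+1)^2w_mZ_m$, with $U_{M+1}=0$. Since $1/d_{k,m}\le2(m+1)^22^{m-5k/4}$, we obtain
$$U_k\le\big(1+20(k+1)^32^{-k/4}\big)U_{k+1}+10(k+1)^3.$$
The product of the factors in brackets is bounded, so $U_0\le C(M+1)^4$. The number of states is at most $|\mathcal X|(1+U_0/h)\le Ch^{-2}\ln^4(1/h)$.

**Words.** We count arithmetic, comparisons, shifts, leading-zero counts and random draws as unit operations. A test interrupted by level $m$ fits in a field of $O(m)$ bits, whose length is determined by $m$. Levels on the stack grow geometrically, so all fields together take $O(M)$ bits, and pushing or popping is a shift. The price and the top test take $O(1)$ further words.

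To draw a level, choose $m$ with probability $2^{m-M-1}$ by counting leading zeros. Then accept it with probability $q_m2^{M+1-m}\le1$. The remaining steps are elementary.

**Price recursion.** Assign distinct offsets in $[0,h)$ to the stacks, and post $x$ minus the offset of the current stack. This price is non-negative: $\Pi'(0)=1$ forces $L\ge1$, so $h\le\underline\Pi\le\min\mathcal C$. The posted price determines the state, and it reveals every bid that $x$ would reveal. Its squared error is at most $2(x-r^*)^2+2h^2$, so (10) gives the same regret bound. This completes the proof of Thm. 2. ∎

## D Proofs of Sec. 5

**Part (i).** We apply the standard two-point argument (cf. Huang et al., 2015; Dai et al., 2026) in each phase. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi'(0)>0$. For $h\le1/8$, define $F_\pm$ by
$$r(1-F_\pm(r))=r(1-r)\pm h^2\psi\big((r-\tfrac12)/h\big).$$
These cdfs differ from the uniform one only on $[3/8,5/8]$, and by $O(\|\psi\|_{C^2})$ in $C^2$ norm, uniformly in $h$. The uniform law has $\lambda'\ge1$, $\Pi''=-2$, and $\Pi\ge3/16$ on $\mathcal C$. So, for a small enough fixed $\psi$, both $F_\pm$ lie in $\mathcal F_0$ and satisfy $\Pi''\in[-4,-1]$.

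Since $\Pi'(1/2)=\pm h\psi'(0)$, the two monopoly prices lie on opposite sides of $1/2$, at distance at least $h\psi'(0)/4$ from it. The two densities are bounded below and differ by $O(h)$ on an interval of length $2h$. Their Kullback–Leibler divergence is thus $O(h^3)$.

Take $\tau$ blocks of $n=\lfloor T/\tau\rfloor$ rounds with independent uniform signs, and extend the last block to time $T$. Let $h=cn^{-1/3}$ with $c$ small. In each of these $\tau n$ rounds, the laws of the history under the two current signs are within total variation $1/2$, by Pinsker's inequality. The price is therefore on the wrong side of $1/2$ with probability at least $1/4$. The average regret is at least $c\tau nh^2\ge c\tau^{2/3}T^{1/3}$, and some choice of signs attains it. ∎

**Part (ii).** We adapt the argument of Leighton and Rivest (1986) to a finite horizon. We use their *Markov chain tree theorem*: in a finite irreducible chain, the stationary mass of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the product of the transition probabilities along the edges.

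Let $\varepsilon T$ be the worst regret over constant sequences from (1). As in App. B.3, we may assume that Lemma 3 applies. The set of states reachable from $s_1$ does not depend on $\theta$, and we discard the others. The restarted chain is then irreducible.

Since $f_\theta=(1-\theta)\cdot1+\theta\cdot2b$, each transition probability is a non-negative combination of $\theta$ and $1-\theta$. By the tree theorem, there are $a_{s,i}\ge0$, independent of $\theta$, such that $\pi_\theta$ is the first marginal of
$$P_\theta(s,i)\propto a_{s,i}\,e^{i\,\mathrm{logit}\,\theta},\qquad0\le i\le S-1.$$
In this exponential family, the mean $I(\theta)$ of $i$ is non-decreasing and lies in $[0,S]$. The symmetrised Kullback–Leibler divergence between $P_{\theta_{j-1}}$ and $P_{\theta_j}$ equals
$$(\mathrm{logit}\,\theta_j-\mathrm{logit}\,\theta_{j-1})\big(I(\theta_j)-I(\theta_{j-1})\big)\le10\delta\,\big(I(\theta_j)-I(\theta_{j-1})\big).$$
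By Lemma 3, these two laws are at total variation distance at least $0.8$. Pinsker's inequality then bounds the divergence below by $2$. Summing over $1\le j\le J$ gives $2J\le10\delta S$. Hence $\delta^2\ge1/(40S)$, which means that $\varepsilon\ge c/S$. ∎
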